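\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\br}{\mathbb{R}}
\newcommand{\DCal}{\mathcal{D}}
\newcommand{\ECal}{\mathcal{E}}
\newcommand{\FCal}{\mathcal{F}}
\newcommand{\LCal}{\mathcal{L}}
\newcommand{\ind}{\operatorname{ind}}

\begin{document}

\begin{center}
{\bf\LARGE The Running Cost of Optimal \\[.2cm] High-Order Optimization}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Optimal $p$-th order tensor algorithms for convex minimization reduce the smallest squared gradient norm at a rate of $O(k^{-3p})$. Faster methods are known, so the exponent $3p$ looks like a peculiarity of one family of algorithms. We show that it is a property of the problem, and that it becomes optimal when the whole run is taken into account. Our first contribution is a lower bound. Every randomized method that attains the optimal accuracy $O(N^{-(3p+1)/2})$ with $N$ queries must, on some instance, make $\Omega(N)$ queries at which the squared gradient norm is $\Omega(N^{-3p})$. Our second contribution is to determine the minimax cost of reaching accuracy $\epsilon$ when each query is charged the $q$-th power of the gradient norm that remains after a tensor step. This cost is $\Theta(\epsilon^{-(2-3pq)/(3p+1)})$ for $q<2/(3p)$, $\Theta(\log^{2/3}(1/\epsilon))$ for $q=2/(3p)$, and $\Theta(1)$ for larger $q$. One explicit variant of the closed-loop scheme of \citet{LJ} attains all of these bounds at once. The proofs rest on a dissipation inequality for the feedback term and on a converse, which shows that every profile allowed by this inequality can be imposed on every method, up to subdivision of steps.
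\end{abstract}

\section{Introduction}
The optimal rate for minimizing a convex function $\Phi$ with Lipschitz $p$-th order derivatives is $\Theta(k^{-(3p+1)/2})$ in the objective gap. The lower bound is due to \citet{ASS}. The upper bound grew out of the large-step framework of \citet{MS}, which was extended to all orders by \citet{Gasnikov}, \citet{Jiang} and \citet{Bubeck}, and freed of its bisection by \citet{KG} and \citet{Carmon22}. \citet{LJ} explained this framework by the closed-loop control system
\begin{equation}\label{Sys:LJ}
\begin{array}{lll}
\dot{v} = -\dot{a}\,\nabla\Phi(x), & \dot{x} = \frac{\dot{a}}{a}(v-x) + u, & u = -\lambda\nabla\Phi(x), \\[.1cm]
\dot{a} = \sqrt{\lambda a}, & \lambda^p\|\nabla\Phi(x)\|^{p-1} = \theta. &
\end{array}
\end{equation}
Their analysis produced a second rate, valid both for the system and for the tensor algorithms derived from it:
\begin{equation}\label{Eq:LJ-rate}
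\min_{1\le i\le k}\|\nabla\Phi(x_i)\|^2 = O(k^{-3p}).
\end{equation}
For $p=1$ this is the inverse cubic rate of Nesterov's accelerated gradient method \citep{Shi}, and for $p=2$ it is due to \citet{MS}.

As a bound on the best iterate, Eq.~\eqref{Eq:LJ-rate} is not optimal. The correct exponent is $3p+1$ \citep{GN,Dvurechensky,KF}. However, the proof of Eq.~\eqref{Eq:LJ-rate} bounds a sum over the run, so it applies to most iterates and not only to the best one. In the language of control, it concerns a running cost, whereas the faster methods and the matching lower bounds concern a terminal cost. This leads to the question of this paper:
\begin{quote}
\centering
\textit{How large must the gradients be along the way to a minimizer, \\ and is $k^{-3p}$ the answer?}
\end{quote}
The known lower bounds do not decide this. They count the queries needed to uncover a sequence of hidden directions, and they leave open that a careful method might uncover each direction at a point with a very small gradient. For $p=1$ and quadratic objectives this does happen (see Section~\ref{subsec:converse-dis}). We prove that it is impossible for general convex objectives, and that $3p$ is the exact exponent.

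\paragraph{Our contribution.} Let $\FCal$ be the class of convex functions on $\br^d$, for all $d\ge1$, that have $1$-Lipschitz $p$-th order derivatives and a minimizer $x^\star$ with $\|x^\star\|\le1$. A Lipschitz constant $\ell$ and an initial distance $R$ are restored by multiplying gradients by $\ell R^p$ and objective gaps by $\ell R^{p+1}$. We measure a query $y$ by
\begin{equation}\label{Def:residual}
r_\Phi(y) = \min_{x\in\br^d}\max\left\{\|x-y\|,\ \|\nabla\Phi(x)\|^{1/p}\right\}, \qquad \chi_\Phi(y) = (r_\Phi(y))^p .
\end{equation}
We call $\chi_\Phi(y)$ the \emph{residual}. Up to constants, it equals the gradient norm after one tensor step from $y$ (Lemma~\ref{Lemma:residual}), which is the quantity in Eq.~\eqref{Eq:LJ-rate}. Since $\chi_\Phi(y)\le\|\nabla\Phi(y)\|$, all of our lower bounds also hold for the gradient norm at the query itself. For $p=1$ these two quantities differ by a factor of at most $2$.

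Our results are as follows.
\begin{enumerate}
\item We prove that the feedback term of Eq.~\eqref{Sys:LJ} satisfies $\int t^2\|u(t)\|^2dt = O(1)$. We then give a tensor algorithm without bisection whose queries satisfy the \emph{dissipation inequality} $\sum_k k^2 r_\Phi(y_k)^2 = O(1)$ (Theorems~\ref{Theorem:ODE} and~\ref{Theorem:Alg}).

\item We prove a converse. Every sequence $(\rho_j)$ with $\sum_j j^2\rho_j^2\le1$ is realized by a random instance on which any method, before it becomes accurate, passes through consecutive phases with $\sum_{k\in\textnormal{phase }j} r_\Phi(y_k)^{2/3} = \Omega(\rho_j^{2/3})$ (Theorem~\ref{Theorem:Converse}).

\item We deduce that a constant fraction of the $N$ queries of every optimal method have squared gradient norm $\Omega(N^{-3p})$ on some instance. Among all methods, optimal or not, $3p$ is the best exponent for the $k$-th largest squared residual (Theorem~\ref{Theorem:Sorted}).

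\item We determine, up to constant factors and for every $q\ge0$, the minimax value of $\sum_k\chi_\Phi(y_k)^q$ over methods that reach accuracy $\epsilon$ (Theorem~\ref{Theorem:Cost}). The case $q=0$ is the classical oracle complexity, and there is a transition at $q=2/(3p)$.
\end{enumerate}
The lower bounds allow randomization and knowledge of the horizon. Apart from the classical case $q=0$, they appear to be new for every order, including $p=1$.

\paragraph{Further related work.} For $p=1$, the dissipation inequality for Nesterov's method is known; see \citet{Shi} and \citet{DW}. \citet{Du} recently constructed examples showing that the inverse cubic bound is exact for the queried gradients of that particular method. \citet{VG}, following a conjecture of \citet{DW}, proved limits on the last-iterate gradient norm of first-order methods that do not know the horizon. Our lower bounds differ from both: they apply to all methods, and the costs they bound do not depend on the order of the queries.

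Several ingredients of our proofs are borrowed. The damped update in our algorithm is that of \citet{Carmon22}; see \citet{Chen} and \citet{Agafonov} for recent developments. Chains of $(p+1)$-th powers come from \citet{ASS}. Flat regions combined with a random rotation are a standard way to handle randomized methods \citep{WS,CDHS}, and randomized high-order lower bounds were proved by \citet{AH} and \citet{Garg}. Masking distant queries with a function of the norm appears in \citet{DG}. The new ingredient is a multiscale family of constraints that makes a method pay for crossing each flat region, however slowly it does so.

\paragraph{Organization.} Section~\ref{sec:dissipation} proves the dissipation inequality in continuous and discrete time. Section~\ref{sec:converse} proves the converse. Section~\ref{sec:rates} combines the two to obtain optimal rates, and Section~\ref{sec:conclusions} states what remains open.

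\paragraph{Notation.} We fix an integer $p\ge1$ and write $\kappa=(3p+1)/2$, $t_+=\max\{t,0\}$ and $\Phi^\star=\min\Phi$. Norms are Euclidean for vectors and operator norms for tensors. The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line. The definition in Eq.~\eqref{Def:residual} shows that $r_\Phi$ is $1$-Lipschitz and that $r_\Phi(y)\le\|y-x^\star\|$.

The oracle answers a query $y$ with $(\Phi(y),\nabla\Phi(y),\ldots,\nabla^{(p)}\Phi(y))$. A \emph{method} chooses each query $y_k\in\br^d$, $k\ge1$, as a measurable function of $d$, a random seed and the previous answers. It may stop after some number $M$ of queries and output any point. In that case we let $y_{M+1},y_{M+2},\ldots$ equal the output; these points are not counted as queries.

\section{The Dissipation Inequality}\label{sec:dissipation}
In this section, we add one term to the Lyapunov function of \citet{LJ} and obtain a weighted bound on the energy of the feedback term. We then relate the residual to the tensor step and repeat the Lyapunov argument in discrete time. Throughout the section we set $K=20000\,p^2$.

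\subsection{Closed-loop system}
The Lyapunov function of \citet{LJ} is $\ECal = a(\Phi(x)-\Phi^\star)+\frac12\|v-x^\star\|^2$.
\begin{theorem}\label{Theorem:ODE}
Let $\Phi$ be convex and continuously differentiable with a minimizer $x^\star$, and let $\theta>0$. Every $C^1$ solution of Eq.~\eqref{Sys:LJ} on $[0,t_0]$ with $a(0)>0$ satisfies
\begin{equation*}
\int_0^{t_0} t^2\|u(t)\|^2\,dt \le K\ECal(0).
\end{equation*}
\end{theorem}
\begin{proof}
Let $\omega=t\sqrt{\lambda/a}$. By Eq.~\eqref{Sys:LJ} and convexity, for $t>0$,
\begin{equation*}
\dot{\ECal} = \dot{a}\left(\Phi(x)-\Phi^\star-\langle\nabla\Phi(x),x-x^\star\rangle\right) - a\lambda\|\nabla\Phi(x)\|^2 \le -\omega^{-2}t^2\|u\|^2 .
\end{equation*}
For $p=1$ we have $\lambda=\theta$ and $\sqrt{a}\ge\sqrt{\theta}\,t/2$. Thus $\omega\le2$, and the claim follows.

For $p\ge2$, define $W=(\theta t^\kappa/a)^{2/(p-1)}$. The algebraic equation reads $\lambda\|u\|^{p-1}=\theta$, so
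\begin{equation*}
W = t^3\omega^{\frac{4}{p-1}}\|u\|^2, \qquad \dot{W} = \frac{2(\kappa-\omega)}{p-1}\cdot\frac{W}{t}.
\end{equation*}
If $\omega\ge2p$, then $\dot W\le-W/t\le-t^2\|u\|^2$. If $\omega\le2p$, then $\dot\ECal\le-t^2\|u\|^2/(4p^2)$ and $\dot W\le1792\,t^2\|u\|^2$, because
\begin{equation}\label{Eq:numbers}
\frac{2\kappa}{p-1}\le7, \qquad (2p)^{\frac{4}{p-1}}\le256 .
\end{equation}
In both cases $K\dot\ECal+\dot W\le-t^2\|u\|^2$. We integrate and use $W(0)=0$.
\end{proof}

\subsection{Tensor step}
From now on, $\Phi$ is convex with $1$-Lipschitz $p$-th order derivatives, and $\theta=(p-1)!/2$. Let $T(y)$ be a minimizer of
\begin{equation*}
x\mapsto\sum_{i=0}^p\frac{1}{i!}\nabla^{(i)}\Phi(y)[x-y]^i+\frac{2p}{(p+1)!}\|x-y\|^{p+1}.
\end{equation*}
This is the regularized tensor step of \citet{Nesterov}. Write $x=T(y)$ and $u=x-y$. The gradient of the Taylor polynomial at $x$ is within $\|u\|^p/p!$ of $\nabla\Phi(x)$. The optimality condition therefore gives
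\begin{equation}\label{Eq:tensor}
\left\|\theta\nabla\Phi(x)+\|u\|^{p-1}u\right\|\le\tfrac12\|u\|^p .
\end{equation}
\begin{lemma}\label{Lemma:residual}
The quantities $\chi_\Phi(y)$, $\|T(y)-y\|^p$ and $\|\nabla\Phi(T(y))\|$ agree up to factors that depend only on $p$.
\end{lemma}
\begin{proof}
By Eq.~\eqref{Eq:tensor}, we have $\frac12\|u\|^p\le\theta\|\nabla\Phi(x)\|\le\frac32\|u\|^p$ and $\theta\langle\nabla\Phi(x),u\rangle\le-\frac12\|u\|^{p+1}$. Using $x$ in Eq.~\eqref{Def:residual} shows that $r:=r_\Phi(y)\le C\|u\|$. Conversely, let $x'$ attain the minimum in Eq.~\eqref{Def:residual}. The inequality $\langle\nabla\Phi(x)-\nabla\Phi(x'),u+y-x'\rangle\ge0$ gives
\begin{equation*}
\tfrac12\|u\|^{p+1}\le\tfrac32\|u\|^pr+\theta r^p(\|u\|+r),
\end{equation*}
which implies $\|u\|\le Cr$.
\end{proof}

\subsection{Explicit time discretization}
An implicit discretization of Eq.~\eqref{Sys:LJ} requires a search, and the trial points of the search would contribute to the running cost. We avoid the search by fixing the extrapolation weights in advance:
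\begin{equation}\label{Def:tau}
\tau_k=1-\left(1-\frac1k\right)^{2p}, \qquad \frac1k\le\tau_k\le\frac{2p}{k}.
\end{equation}
The feedback then acts only through a cap on the growth of $A_k$, the discrete counterpart of $a(t)$. The result is Algorithm~\ref{Algorithm:Main}. Its queries are $y_{2k-1}=\tilde v_k$ and $y_{2k}=x_k$, and its output after $k$ iterations is $\bar x_k$.

\begin{algorithm}[!t]
\caption{Tensor Algorithm with Saturated Feedback}\label{Algorithm:Main}
\begin{algorithmic}
\STATE \textbf{STEP 0:} Set $\bar x_0=v_0=0$, $A_0=0$ and $k=1$.
\STATE \textbf{STEP 1:} Compute $\tilde v_k=(1-\tau_k)\bar x_{k-1}+\tau_kv_{k-1}$, $x_k=T(\tilde v_k)$ and $u_k=x_k-\tilde v_k$. If $u_k=0$, then \textbf{stop} and output $x_k$.
\STATE \textbf{STEP 2:} Set $\lambda_k=\theta\|u_k\|^{1-p}$ and
\begin{equation*}
a_k=\min\left\{\frac{\tau_kA_{k-1}}{1-\tau_k},\ \frac{\lambda_k}{\tau_k}\right\}, \qquad A_k=A_{k-1}+a_k,
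\end{equation*}
where the first entry of the minimum is $+\infty$ for $k=1$.
\STATE \textbf{STEP 3:} Set $v_k=v_{k-1}-a_k\nabla\Phi(x_k)$ and $\bar x_k=\bar x_{k-1}+\frac{a_k}{\tau_kA_k}(x_k-\bar x_{k-1})$.
\STATE \textbf{STEP 4:} Increase $k$ by one and return to \textbf{STEP 1}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{Theorem:Alg}
For any minimizer $x^\star$, Algorithm~\ref{Algorithm:Main} satisfies
\begin{equation}\label{Eq:dissipation}
\Phi(\bar x_k)-\Phi^\star\le C\|x^\star\|^{p+1}k^{-\kappa}, \qquad \sum_{i\ge1}i^2r_\Phi(y_i)^2\le C\|x^\star\|^2 .
\end{equation}
\end{theorem}
If the algorithm stops, then $x_k=\tilde v_k$ is a minimizer by Eq.~\eqref{Eq:tensor}, and the remaining residuals vanish. It thus suffices to consider completed iterations. Let $\ECal_k=A_k(\Phi(\bar x_k)-\Phi^\star)+\frac12\|v_k-x^\star\|^2$.
\begin{lemma}\label{Lemma:descent}
We have $a_k\le\tau_kA_k$ and $\ECal_k-\ECal_{k-1}\le-\frac{3a_k}{8\tau_k\lambda_k}\|u_k\|^2$.
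\end{lemma}
\begin{proof}
The first inequality is equivalent to $(1-\tau_k)a_k\le\tau_kA_{k-1}$, which holds by STEP~2. Hence $\bar x_k$ is a convex combination of $\bar x_{k-1}$ and $x_k$. With $g=\nabla\Phi(x_k)$, convexity gives
\begin{align*}
A_k(\Phi(\bar x_k)-\Phi^\star)-A_{k-1}(\Phi(\bar x_{k-1})-\Phi^\star)
&\le\frac{a_k}{\tau_k}\left(\Phi(x_k)-(1-\tau_k)\Phi(\bar x_{k-1})-\tau_k\Phi^\star\right)\\
&\le\frac{a_k}{\tau_k}\langle g,u_k\rangle+a_k\langle g,v_{k-1}-x^\star\rangle .
\end{align*}
The quadratic part of the Lyapunov function changes by $-a_k\langle g,v_{k-1}-x^\star\rangle+\frac12a_k^2\|g\|^2$. Since $a_k\le\lambda_k/\tau_k$, we obtain
\begin{equation*}
\ECal_k-\ECal_{k-1}\le\frac{a_k}{\tau_k}\left(\langle g,u_k\rangle+\frac{\lambda_k}{2}\|g\|^2\right)=\frac{a_k}{2\tau_k\lambda_k}\left(\|\lambda_kg+u_k\|^2-\|u_k\|^2\right).
\end{equation*}
Finally, $\|\lambda_kg+u_k\|\le\frac12\|u_k\|$ by Eq.~\eqref{Eq:tensor}.
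\end{proof}

\paragraph{Proof of Theorem~\ref{Theorem:Alg}:} Call iteration $k$ \emph{saturated} if $a_k=\lambda_k/\tau_k$, and \emph{free} otherwise. The first iteration is saturated. In a free iteration, $a_k=\tau_kA_k$ and $A_k=(\frac{k}{k-1})^{2p}A_{k-1}$.

For $p=1$ we have $\lambda_k=\theta$, and a saturated iteration has $a_k\ge\theta k/2$. Induction gives $A_k\ge\theta k^2/4$. The ratio $a_k/(\tau_k\lambda_k)$ equals either $A_k/\theta$ or $\tau_k^{-2}$, so it is at least $k^2/4$. Lemma~\ref{Lemma:descent} then yields $\sum_kk^2\|u_k\|^2\le K\ECal_0$.

For $p\ge2$, let $W_0=0$, $\omega_k=k\sqrt{\lambda_k/A_k}$ and
\begin{equation*}
W_k=\left(\frac{\theta k^\kappa}{A_k}\right)^{\frac{2}{p-1}}=k^3\omega_k^{\frac{4}{p-1}}\|u_k\|^2 .
\end{equation*}
In a free iteration we have $\tau_kA_k\le\lambda_k/\tau_k$, so $\omega_k\ge k\tau_k\ge1$. Since $2p-\kappa=(p-1)/2$, we also have $W_{k-1}=\frac{k}{k-1}W_k$. Therefore $W_k-W_{k-1}\le-k^2\|u_k\|^2$.

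In a saturated iteration we have $\lambda_k/\tau_k\le\tau_kA_k$, so $\omega_k\le k\tau_k\le2p$. Since $A_k$ is increasing, Eq.~\eqref{Eq:numbers} gives $W_{k-1}\ge(1-1/k)^7W_k\ge(1-7/k)W_k$. Together with Lemma~\ref{Lemma:descent} and Eq.~\eqref{Def:tau}, this shows that
\begin{equation*}
W_k-W_{k-1}\le1792\,k^2\|u_k\|^2, \qquad \ECal_k-\ECal_{k-1}\le-\frac{3}{32p^2}k^2\|u_k\|^2 .
\end{equation*}
In either case $K\ECal_k+W_k$ decreases by at least $k^2\|u_k\|^2$. Hence $W_k+\sum_{i\le k}i^2\|u_i\|^2\le K\ECal_0$.

For all $p$ we now have $A_k\ge c\|x^\star\|^{1-p}k^\kappa$, and the first bound follows from $\ECal_k\le\ECal_0=\frac12\|x^\star\|^2$. By Lemma~\ref{Lemma:residual}, both $r_\Phi(\tilde v_k)$ and $r_\Phi(x_k)$ are at most $C\|u_k\|$. This gives the second bound. \qed

\subsection{Discussion}
The first bound in Eq.~\eqref{Eq:dissipation} is the known optimal rate, and Lemma~\ref{Lemma:descent} is a form of the momentum damping argument of \citet{Carmon22}. Their extrapolation weights follow an adaptive guess for $\lambda_k$. Ours are fixed, which ties the dissipation to the query index. For accepted iterates, the analysis of \citet{LJ} bounds $\sum_kk^\kappa\|u_k\|^{p+1}$. The second bound in Eq.~\eqref{Eq:dissipation} implies a bound of that form and covers every query. Its exact form is the one matched by the converse below.

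\section{A Converse for Every Method}\label{sec:converse}
In this section, we show that every profile compatible with the dissipation inequality can be imposed on all methods. We construct a function in fixed coordinates, analyze an idealized process that uncovers its coordinates in order, and then reduce an arbitrary method to this process.
\begin{theorem}\label{Theorem:Converse}
There is a constant $c_0\in(0,1)$, depending only on $p$, with the following property. Let $m,N\ge1$ be integers, let $\eta\in(0,1)$, and let $\rho_1,\ldots,\rho_m>0$ satisfy $\sum_jj^2\rho_j^2\le1$. Then there are a dimension $d$ and a random function $\Phi\in\FCal$ on $\br^d$ such that, for every method, with probability at least $1-\eta$ there are indices $1=k_0\le k_1\le\cdots\le k_m\le N$ satisfying:
\begin{enumerate}
\item[(a)] For every $k\le k_m$, we have $\Phi(y_k)-\Phi^\star\ge c_0m^{-\kappa}$ and $\chi_\Phi(y_k)\ge c_0m^{-\kappa}$.
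\item[(b)] If $k_m<N$, then
\begin{equation*}
\sum_{k_{j-1}<k\le k_j}r_\Phi(y_k)^{2/3}\ge c_0\rho_j^{2/3}, \qquad j=1,\ldots,m .
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{remark}
We call $(k_{j-1},k_j]$ the $j$-th phase. Part (b) allows a method to replace one query with $r_\Phi\approx\rho_j$ by $n$ queries with $r_\Phi\approx\rho_jn^{-3/2}$. However, the lower bound on the sum of $\chi_\Phi^{2/(3p)}$ over the phase is the same for every $n$.
\end{remark}

\subsection{Hard function}
Fix $m$, $N$ and $(\rho_j)$. Let $\mu$ be a power of $1/2$ with $\mu\le1/(16N)$. A \emph{dyadic interval} is a set $((i-1)2^{-l},i2^{-l}]\subseteq(0,1]$ of length at least $\mu$, and a \emph{cell} is a dyadic interval of length $\mu$. Let $V\subseteq L^2(0,1)$ be the space of functions that are constant on each cell, and write $e_I=|I|^{-1/2}\mathbf{1}_I$. Let $\DCal$ be the set of all dyadic intervals if $p\ge2$, and the set of cells if $p=1$.

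The variable is
\begin{equation*}
w=(\xi_1,\zeta_1,\xi_2,\zeta_2,\ldots,\xi_m,\zeta_m,\xi_{m+1}), \qquad \xi_j\in\br,\quad\zeta_j\in V .
\end{equation*}
We expand each $\zeta_j$ in the orthonormal basis given by the cells, ordered from left to right. This identifies $w$ with a vector in $\br^D$, where $D=m+1+m/\mu$. Define affine functions of $w$, called \emph{links},
\begin{equation*}
L_0=m^{-1/2}+\sum_{i=1}^m\rho_i-\xi_1, \qquad L_j=\xi_j-\rho_j-\xi_{j+1}\quad(1\le j\le m),
\end{equation*}
and, for $1\le j\le m$ and every dyadic interval $I$, the \emph{walls}
\begin{equation}\label{Def:wall}
L_{j,I}=|I|^{-1/2}\int_I\left(\xi_j-\rho_j\sup I-\zeta_j(t)\right)dt=|I|^{1/2}(\xi_j-\rho_j\sup I)-\langle e_I,\zeta_j\rangle .
\end{equation}
All of these functions are $\sqrt2$-Lipschitz. Let $\LCal$ consist of the links and of the walls with $I\in\DCal$, and set
\begin{equation*}
F(w)=\sum_{L\in\LCal}(L(w))_+^{p+1}.
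\end{equation*}
The idea is that the coordinate $\xi_{j+1}$ stays invisible until $\xi_j$ has traveled from $0$ to $\rho_j$. Along the way, the walls require $\zeta_j$ to become positive on cells that have not yet been seen.

\begin{lemma}\label{Lemma:F}
The function $F$ is convex and nonnegative, and it vanishes at a point $w^\star$ with $\|w^\star\|\le5$. Its $p$-th derivative is $C$-Lipschitz, and $\|\nabla^{(i)}F(w)\|\le C\|w-w^\star\|^{p+1-i}$ for $0\le i\le p$.
\end{lemma}
\begin{proof}
Convexity and nonnegativity are clear. Let $\xi_j^\star=m^{-1/2}+\sum_{i\ge j}\rho_i$, and let $\zeta_j^\star$ be the constant function $\xi_j^\star$. At this point the links vanish and the walls are negative. The dual Hardy inequality \citep[Theorem~331]{HLP} states that $\sum_j(\sum_{i\ge j}\rho_i)^2\le4\sum_jj^2\rho_j^2$. Hence $\|w^\star\|^2\le2\sum_j(\xi_j^\star)^2\le4(\frac{m+1}{m}+4)\le24$.

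Next we prove that
\begin{equation}\label{Eq:Bessel}
\sum_{L\in\LCal}|\langle\nabla L,w\rangle|^{p+1}\le C\|w\|^{p+1}, \qquad w\in\br^D .
\end{equation}
For the links this holds because each coordinate occurs in at most two of them. The linear part of $L_{j,I}$ is $\langle e_I,\xi_j-\zeta_j\rangle$. It thus suffices to show that $\sum_{I\in\DCal}|\langle e_I,\zeta\rangle|^{p+1}\le C\|\zeta\|^{p+1}$ for $\zeta\in V$.

For $p=1$ this is Parseval's identity. For $p\ge2$ it suffices to bound $X=(\sum_{I\in\DCal}|\langle e_I,\zeta\rangle|^3)^{1/3}$. The normalized indicators of the two halves of $I$ are $(e_I\pm\psi_I)/\sqrt2$, where the Haar functions $\psi_I$ are orthonormal. Every dyadic interval other than $(0,1]$ is one of the two halves of its parent. Minkowski's and Bessel's inequalities therefore give
\begin{equation*}
X\le\|\zeta\|+2^{1/3}\,2^{-1/2}(X+\|\zeta\|).
\end{equation*}
Hence $X\le18\|\zeta\|$, and Eq.~\eqref{Eq:Bessel} follows.

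For $0\le i\le p$, we have
\begin{equation*}
\nabla^{(i)}F(w)[z^1,\ldots,z^i]=\frac{(p+1)!}{(p+1-i)!}\sum_{L\in\LCal}(L(w))_+^{p+1-i}\prod_{l=1}^i\langle\nabla L,z^l\rangle .
\end{equation*}
Also, $|(L(w))_+-(L(w'))_+|\le|\langle\nabla L,w-w'\rangle|$ and $(L(w^\star))_+=0$. Both remaining claims now follow from Eq.~\eqref{Eq:Bessel} and H\"older's inequality with $p+1$ factors.
\end{proof}

\begin{lemma}\label{Lemma:wall}
For every $j$, every dyadic interval $J$ and every $w\in\br^D$, we have $r_F(w)\ge L_{j,J}(w)/3$.
\end{lemma}
\begin{proof}
Differentiating $F$ with respect to $\zeta_j$ in the direction $-e_J$ gives, at any point $w'$,
\begin{equation*}
\|\nabla F(w')\|\ge(p+1)\sum_{I\in\DCal}(L_{j,I}(w'))_+^p\langle e_I,e_J\rangle\ge(L_{j,J}(w'))_+^p .
\end{equation*}
For $p\ge2$, the last inequality holds because all terms are nonnegative and $J\in\DCal$. For $p=1$, it holds because Eq.~\eqref{Def:wall} gives $\sum_I\langle e_I,e_J\rangle L_{j,I}\ge L_{j,J}$, where the sum is over the cells $I\subseteq J$.

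Suppose that $\Delta=L_{j,J}(w)>0$. If $\|w'-w\|\le\Delta/3$, then $L_{j,J}(w')\ge(1-\sqrt2/3)\Delta\ge\Delta/2$, and so $\|\nabla F(w')\|^{1/p}\ge\Delta/2$. The claim follows from Eq.~\eqref{Def:residual}.
\end{proof}

\subsection{Cost of uncovering coordinates}
For $L\in\LCal$, let $\ind(L)\in\{1,\ldots,D\}$ be the last coordinate on which $L$ depends. Let $\nu_j=\ind(L_j)$, which is the position of $\xi_{j+1}$, and set
\begin{equation*}
\delta=\tfrac12\mu^{3/2}\min_j\rho_j .
\end{equation*}
A sequence $(w_k,n_k)_{1\le k\le N}$ is \emph{admissible} if, with $n_0=0$, each $w_k\in\br^D$ is supported on the first $n_{k-1}$ coordinates and
\begin{equation}\label{Def:progress}
n_k=\max\left(\{n_{k-1}\}\cup\{\ind(L)\mid L\in\LCal,\ L(w_k)\ge-\delta\}\right).
\end{equation}
For $0\le j\le m$, let $k_j$ be the first $k$ with $n_k\ge\nu_j$, and let $k_j=N$ if there is none.

\begin{lemma}\label{Lemma:phase}
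For an admissible sequence, $k_0=1$, and the last coordinate of $w_k$ vanishes for all $k\le k_m$. If $k_m<N$, then for each $1\le j\le m$ there are numbers $h_k\ge0$, $k_{j-1}<k\le k_j$, which sum to $1$ and satisfy
\begin{equation*}
r_F(w_k)\ge\tfrac{1}{24}\rho_jh_k^{3/2}\qquad\textnormal{whenever }h_k\ge8\mu .
\end{equation*}
\end{lemma}
\begin{proof}
Since $w_1=0$ and $L_0(0)>0$, we have $k_0=1$. For $k\le k_m$ we have $n_{k-1}<\nu_m=D$, which gives the second claim.

Suppose that $n_{k-1}<\nu_j$. Every $L\in\LCal$ with $\ind(L)>\nu_j$ depends only on $\xi_{j+1}$ and later coordinates, so $L(w_k)=L(0)\le-2\delta$. Thus $n_k\le\nu_j$. If $k_m<N$, it follows that $n_{k_j}=\nu_j$ for all $j$, and in particular $k_0<\cdots<k_m$.

Fix $j\ge1$. For $k_{j-1}\le k\le k_j$, let $(0,s_k]$ be the union of the cells of $\zeta_j$ that are among the first $n_k$ coordinates. Then $s_k$ is nondecreasing from $0$ to $1$, and we set $h_k=s_k-s_{k-1}$. Fix $k$ with $h:=h_k\ge8\mu$, and write $s=s_{k-1}$. In what follows, everything is evaluated at $w_k$, where $\xi_{j+1}=0$ and $\zeta_j=0$ on $(s,1]$. By Lemma~\ref{Lemma:wall}, it suffices to find a dyadic interval $J$ with $L_{j,J}\ge\rho_jh^{3/2}/8$.

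The maximum in Eq.~\eqref{Def:progress} is attained either by $L_j$, in which case $s+h=1$, or by a wall $L_{j,I}$ with $\sup I=s+h$. There are two cases.

\textit{Case 1: it is attained by $L_j$, or by a wall with $|I|\le h$.} For such a wall, $\zeta_j$ vanishes on $I$. In either situation,
\begin{equation*}
\xi_j\ge\rho_j(s+h)-\delta\mu^{-1/2}\ge\rho_j(s+h-\mu).
\end{equation*}
The interval $(s,s+h/2]$ contains a dyadic interval $J$ with $h/8<|J|\le h/4$. Since $\zeta_j$ vanishes on $J$,
\begin{equation*}
L_{j,J}=|J|^{1/2}(\xi_j-\rho_j\sup J)\ge\left(\frac h8\right)^{1/2}\rho_j\left(\frac h2-\mu\right)\ge\frac{\rho_jh^{3/2}}{8}.
\end{equation*}

\textit{Case 2: it is attained by a wall with $|I|>h$.} Let $I'$ and $I''$ be the left and right halves of $I$. Since $\sup I'=\sup I-|I|/2$ and $\sup I''=\sup I$, Eq.~\eqref{Def:wall} gives
\begin{equation*}
L_{j,I'}+L_{j,I''}=\sqrt2\,L_{j,I}+\rho_j\left(\frac{|I|}{2}\right)^{3/2}\ge-\sqrt2\,\delta+\rho_j\left(\frac h2\right)^{3/2}\ge\frac{\rho_jh^{3/2}}{4},
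\end{equation*}
where we used $\delta\le\frac12\rho_j(h/8)^{3/2}$. One of the two halves serves as $J$.
\end{proof}

\subsection{Random embedding}
Let $U\in\br^{d\times D}$ have orthonormal columns, and set $f(x)=F(U^\top x)$ and $x^\star=Uw^\star$. To make distant queries uninformative, we take a smooth maximum of $f$ and the convex function
\begin{equation*}
\Psi(x)=C_1(\|x\|-5)_+^{p+1}-2 .
\end{equation*}
By Lemma~\ref{Lemma:F}, we can choose $C_1$, depending only on $p$, so that
\begin{equation}\label{Eq:mask}
\Psi(x)\ge f(x)+F(0)+\|x\|+5\qquad\textnormal{whenever }\|x\|\ge11/2 .
\end{equation}
Let $S$ be the convolution of $t\mapsto t_+$ with a fixed smooth even probability density supported in $[-1,1]$. Then $S$ is convex, $0\le S'\le1$, and $S(t)\ge t_+$ with equality for $|t|\ge1$. Define
\begin{equation}\label{Def:G}
G=\Psi+S(f-\Psi), \qquad \pi(y)=\begin{cases}U^\top y, & \|y\|\le6,\\ 0, & \|y\|>6.\end{cases}
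\end{equation}

\begin{lemma}\label{Lemma:G}
The function $G$ is convex, has a $C$-Lipschitz $p$-th derivative, and attains its minimum value $0$ at $x^\star$. For every $y\in\br^d$,
\begin{equation*}
G(y)\ge F(\pi(y)), \qquad r_G(y)\ge c\,r_F(\pi(y)).
\end{equation*}
\end{lemma}
\begin{proof}
The map $(t,t')\mapsto t'+S(t-t')$ is convex and nondecreasing in each argument, so $G$ is convex. We have $G\ge\max\{f,\Psi\}$ everywhere, $G=f$ for $\|x\|\le5$, and $G=\Psi$ for $\|x\|\ge11/2$. Together with Eq.~\eqref{Eq:mask}, this gives the claims about the values of $G$.

For $x\ne0$ and $1\le i\le p+1$, the $i$-th derivative of $\|x\|$ has norm at most $C\|x\|^{1-i}$, independently of $d$. Hence $\nabla^{(p)}\Psi$ is $C$-Lipschitz on $\br^d$. On the ball $\|x\|\le7$, the derivatives of $f$ and $\Psi$ of order at most $p$ are bounded by $C$ and are $C$-Lipschitz. By the chain rule the same is true of $G$ on this ball. Outside the ball $G=\Psi$, so $\nabla^{(p)}G$ is $C$-Lipschitz everywhere.

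It remains to compare residuals. We have $\nabla G=(1-\sigma)\nabla f+\sigma\nabla\Psi$ with $\sigma=1-S'(f-\Psi)\in[0,1]$. If $\sigma(x)>0$, then $\Psi(x)>f(x)-1\ge\Psi(x^\star)+1$. Convexity of $f$ and $\Psi$ therefore gives $\langle\nabla G(x),x-x^\star\rangle\ge\sigma(x)$ for all $x$. For $\|x\|\le7$, we conclude that $\sigma(x)\le12\|\nabla G(x)\|$ and
\begin{equation}\label{Eq:gradients}
\|\nabla F(U^\top x)\|=\|\nabla f(x)\|\le\|\nabla G(x)\|+\sigma(x)\|\nabla f(x)-\nabla\Psi(x)\|\le C\|\nabla G(x)\| .
\end{equation}
If $\|y\|\le6$ and $r_G(y)\le1$, then the point that attains $r_G(y)$ has norm at most $7$, and Eq.~\eqref{Eq:gradients} gives the claim. If $\|y\|>6$ and $\|x-y\|\le1/2$, then Eq.~\eqref{Eq:mask} gives $\|\nabla G(x)\|\ge G(x)/\|x-x^\star\|\ge1$. Thus $r_G(y)\ge1/2$ in all remaining cases, while $r_F(\pi(y))\le\|\pi(y)-w^\star\|\le11$.
\end{proof}

\begin{lemma}\label{Lemma:coupling}
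Let $d\ge D+144ND/(\eta\delta^2)$, and let $U$ be uniformly distributed. For any method run on $G$, with probability at least $1-\eta$ there is an admissible sequence with $\|\pi(y_k)-w_k\|\le\delta/2$ for all $k\le N$.
\end{lemma}
\begin{proof}
We condition on the seed. Let $G_n$ be defined as in Eq.~\eqref{Def:G}, keeping in $F$ only the terms with $\ind(L)\le n$. It depends only on the first $n$ columns of $U$.

Consider the following simulated run, which starts with $n_0=0$. When the method queries $y_k$, let $w_k$ be the projection of $\pi(y_k)$ onto the first $n_{k-1}$ coordinates, define $n_k$ by Eq.~\eqref{Def:progress}, and return the oracle answer for $G_{n_k}$. The resulting sequence is admissible.

The sequence $n_k$ is nondecreasing. Given $y_k$, the value of $n_k$ is computed from the first $n_{k-1}$ columns of $U$, and the answer from the first $n_k$ columns. Hence the event $\{n_{k-1}=n\}$, and the point $y_k$ on this event, are determined by the first $n$ columns. Given these columns, each other column is uniform on the unit sphere of a subspace of dimension $d-n$. Summing over $n$, and recalling that $\pi(y_k)=w_k=0$ if $\|y_k\|>6$, we obtain
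\begin{equation*}
\mathbb{E}\|\pi(y_k)-w_k\|^2\le\frac{36D}{d-D}.
\end{equation*}
By Markov's inequality and a union bound, with probability at least $1-\eta$ we have $\|\pi(y_k)-w_k\|\le\delta/2$ for all $k\le N$.

On this event, $G$ and $G_{n_k}$ agree in a neighborhood of $y_k$. Indeed, if $\|y_k\|>6$, both equal $\Psi$ there. Otherwise, every omitted term has $L(w_k)<-\delta$, and so $L(U^\top y_k)<-\delta+\delta/\sqrt2<0$. By induction on $k$, the simulated run coincides with the true run.
\end{proof}

\paragraph{Proof of Theorem~\ref{Theorem:Converse}:} By Lemma~\ref{Lemma:G}, the function $\Phi(x)=G(5x)/C_2$ belongs to $\FCal$ for some $C_2$ that depends only on $p$. A method for $\Phi$ is a method for $G$, and the rescaling changes objective gaps and residuals by constant factors. It thus suffices to prove (a) and (b) for $G$. We work on the event of Lemma~\ref{Lemma:coupling}, with the indices $k_j$ of the admissible sequence.

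Let $k\le k_m$, and let $w$ be any point within distance $m^{-1/2}/4$ of $\pi(y_k)$. We have $\delta\le\rho_m/2\le1/(2m)$. By Lemma~\ref{Lemma:phase}, the last coordinate of $w$ satisfies $\xi_{m+1}\le m^{-1/2}/2$. The links sum to $m^{-1/2}-\xi_{m+1}$, so Jensen's inequality gives
\begin{equation*}
F(w)\ge(m+1)^{-p}\left(\tfrac12m^{-1/2}\right)^{p+1}\ge cm^{-\kappa}.
\end{equation*}
Since $\|w-w^\star\|\le12$, convexity also gives $\|\nabla F(w)\|\ge cm^{-\kappa}$. Therefore
\begin{equation*}
\chi_F(\pi(y_k))\ge\min\left\{(m^{-1/2}/4)^p,\ cm^{-\kappa}\right\}\ge cm^{-\kappa},
\end{equation*}
and (a) follows from Lemma~\ref{Lemma:G}.

Now let $k_m<N$ and fix a phase $j$. If $h_k\ge8\mu$, then $\delta/2\le\rho_jh_k^{3/2}/48$. Lemmas~\ref{Lemma:phase} and~\ref{Lemma:G} and the Lipschitz property of $r_F$ give
\begin{equation*}
r_G(y_k)\ge c\left(r_F(w_k)-\delta/2\right)\ge c\rho_jh_k^{3/2}.
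\end{equation*}
The increments with $h_k<8\mu$ sum to at most $8\mu N\le1/2$, so the others sum to at least $1/2$. Raising the last display to the power $2/3$ and summing over these indices proves (b). \qed

\subsection{Discussion}\label{subsec:converse-dis}
\paragraph{Origin of the exponent.} As $\mu\to0$, the smallest function that satisfies the walls at $\xi_j=\rho_js$ is $\zeta_j(t)=\rho_j(s-t)_+$. As $s$ varies, this is a curve in $L^2(0,1)$ whose velocity is a multiple of the Wiener spiral $s\mapsto\mathbf{1}_{(0,s]}$. Advancing $s$ by $h$ moves the curve a distance $\rho_jh^{3/2}/\sqrt3$ out of the span of its past. This is the source of the power $3/2$, and the passage from distances to squared gradient norms multiplies it by $2p$. For $p\ge2$ the sum of $(p+1)$-th powers does not measure Euclidean distance, which is why we place walls at every dyadic scale.

\paragraph{Quadratic objectives.} Let $p=1$ and let $\Phi\in\FCal$ be quadratic. The $\nu$-method of \citet{Brakhage} with $\nu=1$ has objective gap $O(k^{-2})$ and squared gradient norm $O(k^{-4})$ at its $k$-th query, for every $k$. Quadratics are thus as hard as general convex functions for the terminal cost, but strictly easier for the running cost.

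\paragraph{Other oracles.} The proof uses only that the answer at $y$ is determined by the values of $\Phi$ near $y$, so Theorem~\ref{Theorem:Converse} holds for every local oracle. The exponent $2/3$ also governs the complexity of optimization with a ball oracle \citep{Carmon20}. There the radius is a parameter of the oracle. Here $r_\Phi(y_k)$ results from the choices of the method and may vary freely from query to query.

\section{Optimal Rates for the Running Cost}\label{sec:rates}
In this section, we combine Theorems~\ref{Theorem:Alg} and~\ref{Theorem:Converse}. We use two profiles, both of which satisfy $\sum_jj^2\rho_j^2\le1$:
\begin{equation}\label{Def:profiles}
\textnormal{flat: }\rho_j=m^{-3/2}, \qquad\quad \textnormal{harmonic: }\rho_j=j^{-3/2}H_m^{-1/2},\quad H_m=\sum_{i=1}^m\frac1i .
\end{equation}
For $0<\epsilon<c_0$, let $m(\epsilon)$ be the largest integer $m$ with $c_0m^{-\kappa}>\epsilon$. Then $m(\epsilon)\ge c\epsilon^{-1/\kappa}$.

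\subsection{Sorted gradient norms}
Let $\chi_k^\downarrow=\sup_{|B|=k}\min_{i\in B}\chi_\Phi(y_i)$ denote the $k$-th largest residual of a run. It is at least the smallest residual among $y_1,\ldots,y_k$, so a bound on it is stronger than a bound of the type in Eq.~\eqref{Eq:LJ-rate}.
\begin{theorem}\label{Theorem:Sorted}
The following statements hold.
\begin{enumerate}
\item[(i)] For every $\Phi\in\FCal$ and $k\ge1$, Algorithm~\ref{Algorithm:Main} satisfies $(\chi_k^\downarrow)^2\le Ck^{-3p}$.
\item[(ii)] Let $0<\epsilon<c_0$. Suppose that, for every $\Phi\in\FCal$, a method makes at most $N$ queries and, with probability at least $2/3$, outputs a point whose objective gap or gradient norm is at most $\epsilon$. Then there is $\Phi\in\FCal$ on which, with probability at least $1/2$, at least $c\epsilon^{-1/\kappa}$ of its queries satisfy
\begin{equation*}
\|\nabla\Phi(y_k)\|^2\ge\chi_\Phi(y_k)^2\ge cN^{-3p}.
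\end{equation*}
\item[(iii)] Let $b_1,b_2,\ldots$ be nonnegative numbers. Suppose that, for every $\Phi\in\FCal$, a method satisfies $(\chi_k^\downarrow)^2\le b_k$ for all $k$ with probability at least $2/3$. Then
\begin{equation*}
\limsup_{k\to\infty}\ k^{3p}(\log k)^p\,b_k\ge c .
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{remark}
A method that is optimal for either terminal criterion has $\epsilon=O(N^{-\kappa})$. Part (ii) then applies to $\Omega(N)$ of its queries and matches part (i) up to constants. In particular, any method that achieves squared gradient norm $O(N^{-(3p+1)})$ at its output has, in the worst case, squared gradient norms $N$ times larger than this bound on a constant fraction of its run.
\end{remark}

\paragraph{Proof of Theorem~\ref{Theorem:Sorted}:} If $k$ distinct indices $i$ have $r_\Phi(y_i)\ge t$, then Eq.~\eqref{Eq:dissipation} gives $k^3t^2/3\le C$. This proves (i).

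For (ii), apply Theorem~\ref{Theorem:Converse} with $m=m(\epsilon)$, the flat profile, $\eta=1/6$, and $N+1$ in place of $N$. With probability at least $1/2$, its conclusions hold and the output is accurate. By (a), the index of the output then exceeds $k_m$. Hence $k_m\le N$, and all phases consist of actual queries. At least $m/2$ phases have length at most $2N/m$. By (b), each of them contains a query with
\begin{equation*}
r_\Phi(y_k)^{2/3}\ge\frac{c_0}{m}\cdot\frac{m}{2N}=\frac{c_0}{2N}.
\end{equation*}
Averaging over the random instance yields a fixed $\Phi$ on which this happens with probability at least $1/2$.

For (iii), apply Theorem~\ref{Theorem:Converse} with any $m\ge2$, the harmonic profile, $\eta=1/6$ and $N=m^2$. If $k_m<N$, then (b) gives $\sum_{k\le N}r_\Phi(y_k)^{2/3}\ge c_0H_m^{2/3}$. If $k_m=N$, then (a) shows that this sum is at least $m^2(c_0m^{-\kappa})^{2/(3p)}\ge cm^{2/3}\ge cH_m^{2/3}$. With positive probability the assumed bounds hold on the same run. Therefore
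\begin{equation*}
\sum_{k\le m^2}b_k^{1/(3p)}\ge c(\log m)^{2/3}\qquad\textnormal{for all }m\ge2 .
\end{equation*}
If $b_k\le\gamma k^{-3p}(\log k)^{-p}$ for all large $k$, then the left-hand side is at most $O(1)+\frac32\gamma^{1/(3p)}(2\log m)^{2/3}$. Letting $m\to\infty$ gives $\gamma\ge c$. \qed

\subsection{Total cost of reaching a given accuracy}
For $q\ge0$, define
\begin{equation*}
J_q(\epsilon)=\inf\ \sup_{\Phi\in\FCal}\ \mathbb{E}\left[\sum_{k=1}^M\chi_\Phi(y_k)^q\right],
\end{equation*}
with the convention $0^0=1$. Here $M$ is the number of queries, on which we place no bound. The infimum is over all methods that, for every $\Phi\in\FCal$, output a point with objective gap at most $\epsilon$ with probability at least $2/3$.
\begin{theorem}\label{Theorem:Cost}
As $\epsilon\to0$, with constants that depend only on $p$ and $q$,
\begin{equation*}
J_q(\epsilon)=\begin{cases}
\Theta\big(\epsilon^{-\frac{2-3pq}{3p+1}}\big), & 0\le q<\frac{2}{3p},\\[.1cm]
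\Theta\big(\log^{2/3}(1/\epsilon)\big), & q=\frac{2}{3p},\\[.1cm]
\Theta(1), & q>\frac{2}{3p}.
\end{cases}
\end{equation*}
Algorithm~\ref{Algorithm:Main}, stopped after $\lceil C\epsilon^{-1/\kappa}\rceil$ iterations, attains these bounds for all $q$ simultaneously.
\end{theorem}
\begin{proof}
Let $\beta=3pq/2$, so that $\chi_\Phi^q=(r_\Phi^{2/3})^\beta$ and $(1-\beta)/\kappa=(2-3pq)/(3p+1)$.

By Theorem~\ref{Theorem:Alg}, the algorithm reaches accuracy $\epsilon$ with $M=O(\epsilon^{-1/\kappa})$ queries. By Theorem~\ref{Theorem:Sorted}(i), its cost is $O(\sum_{k\le M}k^{-\beta})$. This is the stated upper bound for $\beta\ne1$. For $\beta=1$, H\"older's inequality and Eq.~\eqref{Eq:dissipation} give
\begin{equation*}
\sum_{k\le M}r_\Phi(y_k)^{2/3}\le\left(\sum_{k\le M}k^2r_\Phi(y_k)^2\right)^{1/3}\left(\sum_{k\le M}\frac1k\right)^{2/3}\le CH_M^{2/3}.
\end{equation*}

For the lower bounds, we apply Theorem~\ref{Theorem:Converse} with $\eta=1/6$ and $m\le m(\epsilon)$. With probability at least $1/2$, its conclusions hold and the output is accurate. On this event, (a) implies $M\ge k_m$. It suffices to bound the cost on this event.

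For $\beta>1$, take $m=N=1$ and $\rho_1=1$. The first query costs at least $c_0^q$.

For $\beta\le1$, take $m=m(\epsilon)$, and take $N$ so large that $N(c_0m^{-\kappa})^q\ge m$. If $k_m=N$, then the cost is at least $m$ by (a), which suffices. If $k_m<N$, then every phase is nonempty. By (b) and the subadditivity of $t\mapsto t^\beta$, the cost is at least
\begin{equation*}
\sum_{j=1}^m\left(c_0\rho_j^{2/3}\right)^\beta .
\end{equation*}
For $\beta<1$, the flat profile in Eq.~\eqref{Def:profiles} makes this sum equal to $c_0^\beta m^{1-\beta}$. For $\beta=1$, the harmonic profile makes it equal to $c_0H_m^{2/3}$. Since $m\ge c\epsilon^{-1/\kappa}$, these are the stated lower bounds.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
The exponent $3p$ found by \citet{LJ} is suboptimal for the best iterate, but it is the optimal exponent for the run as a whole. Their closed-loop system and a simple explicit tensor algorithm obey one dissipation inequality, and every profile allowed by that inequality can be imposed on every method. This determines the minimax running cost for every power of the residual.

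Two questions remain open. First, for methods that need not be optimal for a terminal criterion, parts (i) and (iii) of Theorem~\ref{Theorem:Sorted} differ by a factor of $(\log k)^p$, and we do not know which is sharp. Second, for $p\ge2$ our upper bounds control the gradient after each tensor step, but not the gradient at the extrapolated point from which the step is taken. Our lower bounds apply to both, and we do not know whether they can be attained for the latter.

\end{document}
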